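# A Minimax Property of the Exponential Prior in Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by posterior mean requires a prior, and Kenney, He and Gu (2016) recommend the exponential prior as a compromise between robustness and efficiency. We ask whether this choice is optimal in any precise sense. We consider selecting a fixed proportion of $n$ units, where the loss is the shortfall in the total true value selected. The errors are normal, with variances drawn independently of the true values from a known distribution with finite mean. Suppose this distribution satisfies a regularity condition, which covers all log-concave densities and the inverse gamma densities with finite mean. We show that an improper exponential prior then attains the minimax expected loss, which is of order $n$, to within an additive constant. Every other fixed prior exceeds it by an amount of order $n$. The rate of the minimax prior depends only on the variance distribution and the proportion selected. Without the regularity condition we still find an asymptotically minimax ranking, and we give cases in which no fixed prior produces it.

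### Keywords

Posterior mean ranking; choice of prior; minimax selection; isotaxes

## 1 Introduction

Consider a company that has tested many projects and can fund one in a hundred, or a laboratory that can follow up a small proportion of the genes it has screened. Each unit has a point estimate $x$ and an error variance $v$. Ranking by $x$ favours the units that were measured badly, so some allowance should be made for $v$. Bayesian ranking derives this allowance from the distribution of the true values. That distribution is hard to estimate, especially in the upper tail, where the selection takes place.

A simple example shows what can be achieved without estimating it. Suppose the variances are exponentially distributed with mean 2, and we select the top 1% of a large collection. Compared with selecting the truly best units, ranking by $x$ can lose more than 2.62 per selected unit. Ranking by $x-\lambda v$, with $\lambda\approx1.00$, loses at most about 1.34 per selected unit, whatever the true values are. No procedure has a better guarantee, even if it is told the distribution of the true values. The score $x-\lambda v$ is the posterior mean under the improper prior $e^{-\lambda\theta}d\theta$.

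This prior was proposed for ranking by Kenney, He and Gu (2016). They distinguish the *true prior*, which generates the values, from the *estimating prior*, which is used to rank them. Using a small-variance approximation and simulations, they argue that light-tailed estimating priors are dangerous and that the exponential is a safe default. They do not claim that it is optimal, and they leave the choice of $\lambda$ as future work. Kenney (2019) studies the consistency of such rankings, and Chen (2023) bounds the squared error of misspecified posterior means.

Other optimality results are mainly of two kinds. In classical selection theory, ranking by point estimates is optimal among symmetric procedures when the variances are equal (Bahadur, 1950; Eaton, 1967). Gupta and Miescke (1986) show that, for selecting one of three or more units under 0–1 loss, it is not minimax when they are unequal. In empirical Bayes theory, the benchmark is the ranking under the true prior (Henderson and Newton, 2016; Gu and Koenker, 2023). Coey and Hung (2022) and Chen (2022) bound the extra loss from estimating that prior, under assumptions on it. We know of no previous work that finds the minimax loss, or a ranking attaining it, for selecting a proportion of arbitrary normal means with unequal variances. That is our aim here.

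The formal setting is as follows. The variances $V_1,\dots,V_n$ are drawn independently from a known distribution $H$ on $(0,\infty)$ with finite mean. We observe them together with
$$X_i=\theta_i+\sqrt{V_i}\,Z_i,$$
where the $Z_i$ are independent standard normal variables, independent of the variances. A procedure $\delta$, which may be randomised and may use all the data, selects a set $S$ of $k=\alpha n$ units. The proportion $\alpha\in(0,1)$ is fixed, and $n$ ranges over values for which $k$ is an integer. The loss is that of Kenney, He and Gu for a single cutoff:
$$l_k=\sum_{i=1}^k\theta_{(i)}-\sum_{i\in S}\theta_i,\qquad \theta_{(1)}\ge\dots\ge\theta_{(n)}.$$

We write $R_n(\theta,\delta)$ for the expected loss at a fixed $\theta\in\mathbb R^n$, averaging over both variances and errors. We write $R_n(\pi,\delta)$ when the $\theta_i$ are drawn independently from a true prior $\pi$, independently of the variances and errors. Let $\phi_v$ be the $N(0,v)$ density. An estimating prior is a fixed non-zero measure $\hat\pi$, possibly improper and not a point mass, such that $\int\phi_v(x-\theta)\,\hat\pi(d\theta)<\infty$ for all $x$ and $v$.

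Section 2 finds the minimax loss and gives conditions under which an exponential estimating prior attains it. Section 3 uses the shapes of ranking thresholds to rule out the other estimating priors. Section 4 calculates the optimal rate and shows that some condition on $H$ is necessary. Section 5 concludes. The proofs are in the appendices.

## 2 Theory

### 2.1 Worst-case Loss for a Given Penalty

A *penalty* is a function $c$ with $\mathbb E|c(V)|<\infty$. Let $\delta_c$ select the $k$ largest values of $X_i-c(V_i)$. The error in this score is distributed as $\varepsilon=\sqrt V Z-c(V)$. Define
$$r_+(a)=a\,P(\varepsilon<-a),\qquad r_-(b)=b\,P(\varepsilon>b).$$
These are the expected costs of omitting a unit that lies $a$ above a fixed cutoff, and of selecting one that lies $b$ below it. Put
$$U(c)=\alpha\sup_{a>0}r_+(a)+(1-\alpha)\sup_{b>0}r_-(b).$$
The actual cutoff is random, but this adds only a bounded amount to the total loss (proof in Appendix A).

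**Proposition 2.1.** *For every penalty $c$ there is a constant $C=C(\alpha,H,c)$ such that*
$$R_n(\theta,\delta_c)\le nU(c)+C\qquad\text{for all }n\text{ and all }\theta\in\mathbb R^n.$$
*If $\varepsilon$ has a log-concave density, we may take $C=\sqrt{12\operatorname{Var}\varepsilon}$.*

### 2.2 The Minimax Penalty

Let $\rho=\inf_cU(c)$. To first order, no procedure has a better worst case than the best penalty (proof in Appendix B).

**Proposition 2.2.** *We have $\rho>0$, and the infimum is attained by a continuous penalty $c^*$, which is unique $H$-almost everywhere. There are a compactly supported true prior $\pi^*$ and a constant $C'$ such that every procedure satisfies*
$$R_n(\pi^*,\delta)\ge n\rho-C'\sqrt n.$$

The lower bound includes the Bayes procedure for $\pi^*$. So the limiting minimax loss per unit is $\rho$, whether the true values are arbitrary, drawn from an unknown prior, or drawn from a prior that is revealed to us.

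### 2.3 Exponential Estimating Prior

The posterior mean under $e^{-\lambda\theta}d\theta$ is $x-\lambda v$, so we need to know when $c^*$ is affine in $v$. Call a function *unimodal* if its superlevel sets are intervals. This includes monotone functions. We say that $H$ is *regular* if it has finite mean and a density $h$ such that
$$(\tau+v)^2h(v)\quad\text{and}\quad v^\beta h(v)\quad\text{are unimodal on }(0,\infty)\text{ for all }\tau\ge0,\ \beta\ge2.$$

The following are regular (see Appendix C.3):

- all log-concave densities, including the uniform and the gamma with shape at least 1;
- inverse gamma and Pareto distributions with finite mean;
- lognormal distributions with $\operatorname{Var}(\log V)\le2$.

Let $f_\lambda$ and $\bar F_\lambda$ be the density and survival function of $\lambda V+\sqrt VZ$. Regularity is used only through the following inequality. The lemma and the theorem after it are proved in Appendix C.

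**Lemma 2.3.** *If $H$ is regular, then $-f_\lambda'(y)\bar F_\lambda(y)\le2f_\lambda(y)^2$ for all real $\lambda$ and all $y>0$.*

**Theorem 2.4.** *Suppose $H$ is regular. Then the equations*
$$a=\frac{\bar F_\lambda(d)}{f_\lambda(d)},\qquad b=\frac{\bar F_{-\lambda}(d)}{f_{-\lambda}(d)},\qquad\text{where}\quad d=\frac{a+b}2,\quad \lambda=\frac1{a+b}\log\frac{(1-\alpha)b}{\alpha a},\tag{1}$$
*have a solution $a,b>0$. For any solution, the following hold.*

*(i) The minimax penalty is $c^*(v)=\frac{a-b}2+\lambda v$, and $\rho=\alpha(a+b)\bar F_\lambda(d)$. We may take $\pi^*$ to have mass $\alpha$ at $a$ and mass $1-\alpha$ at $-b$. The rate $\lambda$ is unique and has the sign of $\frac12-\alpha$.*

*(ii) Posterior mean ranking under $e^{-\lambda\theta}d\theta$ has expected loss at most $n\rho+C$ for all $n$ and all $\theta\in\mathbb R^n$, where $C=C(\alpha,H)$. If $h$ is log-concave, we may take $C=\sqrt{12(\mathbb EV+\lambda^2\operatorname{Var}V)}$.*

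*(iii) Every procedure satisfies $\sup_\theta R_n(\theta,\delta)\ge n\rho-(a+b)$.*

The least favourable true prior has two atoms, and looks nothing like the exponential. The two are connected because, under a two-point prior, the boundary between selected and omitted units is a straight line in the $(x,v)$ plane. The exponential estimating prior ranks along all translates of that line, so it gives the correct boundary wherever the pair of atoms is placed. Lemma 2.3 ensures that no other true prior is asymptotically worse for this ranking.

## 3 Shapes of Minimax Ranking Thresholds

Kenney, He and Gu call the curves of equal rank in the $(x,v)$ plane *isotaxes*. They find concurrent lines for a normal estimating prior, parallel lines for an exponential one, and approximate parabolas for a Pareto one. Minimaxity determines the shape completely (proof in Appendix D).

**Theorem 3.1.** *(i) Let $\delta$ rank by a fixed continuous score $u(x,v)$. Unless $u$ is a function of $x-c^*(v)$ on $\mathbb R\times\operatorname{supp}H$, there is a translate $\pi$ of $\pi^*$ such that*
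$$\liminf_{n\to\infty}R_n(\pi,\delta)/n>\rho.\tag{2}$$

*(ii) Suppose the support of $H$ contains an interval, and let $\delta$ rank by posterior mean under an estimating prior $\hat\pi$. Then (2) holds for some translate of $\pi^*$, unless $c^*$ is affine on the support of $H$, with slope $\lambda$ say, and $\hat\pi\propto e^{-\lambda\theta}d\theta$.*

*In particular, if $H$ is regular, the prior in Theorem 2.4 is the only asymptotically minimax estimating prior, up to a constant factor.*

Part (i) also applies to scores such as $p$-values and posterior tail probabilities. Part (ii) excludes heavier-tailed estimating priors as well as lighter-tailed ones.

## 4 Optimal Parameter Values

### 4.1 Exponentially Distributed Variances

Suppose $V$ is exponential with mean $2s^2$. Then
$$f_\lambda(y)=\frac{e^{\lambda y-\zeta|y|}}{2s^2\zeta},\qquad \zeta=\sqrt{\lambda^2+s^{-2}},$$
so (1) gives $a=1/(\zeta-\lambda)$ and $b=1/(\zeta+\lambda)$. Writing $a/b=e^\xi$, we obtain
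$$\xi+\sinh\xi=\log\frac{1-\alpha}\alpha,\qquad \lambda=\frac{\sinh(\xi/2)}s,\qquad \rho=\alpha s\exp\left(\frac{\xi-1-e^{-\xi}}2\right).$$

For comparison, the errors of the point estimates have a Laplace distribution with scale $s$. For $\frac12\le p<1-\alpha$, take a two-point true prior with mass $\alpha$ on the upper atom and gap
$$\Delta=s\log\frac{(1-\alpha)(1-p)}{\alpha p}.$$
The upper $\alpha$ quantile of $X$ is then the $p$ quantile of $X$ given the upper atom. Ranking by point estimates therefore misses a limiting proportion $p$ of the best units, and loses $p\Delta$ per selected unit. Table 1 uses the worst $p$.

**Table 1.** Minimax rate, and limiting worst-case loss per selected unit, for $s=1$.

| $\alpha$ | Minimax $\lambda$ | Loss: exponential prior | Loss: point estimates (lower bound) |
|---|---|---|---|
| 0.1 | 0.53 | 0.84 | 1.10 |
| 0.01 | 1.00 | 1.34 | 2.62 |
| 0.001 | 1.37 | 1.77 | 4.42 |

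The ratio of the two losses is unbounded as $\alpha\to0$. The minimax loss is asymptotic to $s\sqrt{2\log(1/\alpha)/e}$, while taking $p=\frac12$ shows that point estimates can lose $\frac s2\log\frac{1-\alpha}\alpha$.

### 4.2 Short Lists

For small $\alpha$ there is a simple description for general $H$ (proof in Appendix E). Write
$$\sigma=\sqrt V,\qquad z=\sqrt{2\log(1/\alpha)},\qquad M=\sup_{s>0}sP(\sigma>s).$$

**Proposition 4.1.** *(i) As $\alpha\to0$, we have $\rho\sim\alpha zM$, and the penalty $c(v)=z\sqrt v$ satisfies $U(c)\sim\rho$.*

*(ii) Suppose $M$ is attained at an interior point $s^*$ of the support of $\sigma$. If $c^*$ is affine on the support of $H$ along a sequence $\alpha\to0$, then its slope satisfies $\lambda\sim z/(2s^*)$, and $P(\sigma>s^*)\ge\frac12$.*

If the standard errors are exponentially distributed, then $P(\sigma>s^*)=1/e$. By Theorem 3.1, no estimating prior is asymptotically minimax once $\alpha$ is small enough.

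The same is true for lognormal variances with $\omega^2=\operatorname{Var}(\log V)>8/\pi$. Here $\log(sP(\sigma>s))$ is concave in $\log s$, with derivative $1-\sqrt{8/\pi}/\omega>0$ at the median, so $s^*$ exceeds the median. For this family, then, the exponential prior is asymptotically minimax for every $\alpha$ when $\omega^2\le2$, and fails to be so for small $\alpha$ when $\omega^2>8/\pi\approx2.55$.

## 5 Conclusions and Future Work

For regular variance distributions, the exponential prior attains the minimax loss for selecting a given proportion of units, up to an additive constant. No other fixed estimating prior does so, even to first order. Under this criterion, the rate $\lambda$ need not be fitted to the point estimates at all. It is found from (1), using the variance distribution and the proportion to be selected.

### 5.1 Future Work

These results concern the worst case. A prior fitted to the data can do better under a particular true prior, and Theorem 3.1 does not prevent such a procedure from also being asymptotically minimax. We have treated $H$ as known, and have not analysed the effect of estimating it or of dependence between variances and true values. It also remains to find the minimax ranking for a loss that combines several list lengths.

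## Appendix A: Loss Function Calculation

**Proof of Proposition 2.1.** Relabel so that $\theta_1\ge\dots\ge\theta_n$, and let $T=\{1,\dots,k\}$. The scores are $Y_i=\theta_i+\varepsilon_i$, with decreasing order statistics $Y_{(j)}$. Let $f$, $F$ and $\bar F$ be the density, distribution function and survival function of $\varepsilon$. As a normal mixture, $f$ is bounded away from zero on compact sets. Put $A=\sup r_+>0$ and $B=\sup r_->0$. Since $\mathbb E|\varepsilon|<\infty$, both $r_+$ and $r_-$ tend to zero at infinity.

Let $N=|T\setminus S|=|S\setminus T|$, and pair each $i\in T\setminus S$ with a different $j\in S\setminus T$. Such a pair contributes $\theta_i-\theta_j\le\varepsilon_j-\varepsilon_i$ to the loss. Hence $l_k\le\sum_i|\varepsilon_i|$, and for the first assertion we may assume that $n$ is large.

**A decomposition.** Let $t_i$ be the $k$th largest score among the units other than $i$. It is independent of $Y_i$, and $i\in S$ exactly when $Y_i>t_i$. It equals $Y_{(k)}$ for omitted units and $Y_{(k+1)}$ for selected units. With $W=Y_{(k)}-Y_{(k+1)}$, we therefore have
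$$l_k=\sum_{i\in T\setminus S}(\theta_i-t_i)+\sum_{j\in S\setminus T}(t_j-\theta_j)+NW.$$
Conditioning the term for each unit on the other scores gives
$$R_n(\theta,\delta_c)\le kA+(n-k)B+\mathbb E(NW)=nU(c)+\mathbb E(NW).\tag{3}$$

Let $E_t$ be the event that exactly $k$ scores exceed $t$, so that $W=\int1_{E_t}\,dt$. The density of $Y_{(k)}$ at $t$ is the sum over $i$ of $f(t-\theta_i)$ times the probability that exactly $k-1$ other scores exceed $t$. The same holds for $Y_{(k+1)}$, with $k$ in place of $k-1$. These densities can thus be written as
$$p_k(t)=\mathbb E\Big[1_{E_t}\sum_{i\in S}\frac f{\bar F}(t-\theta_i)\Big],\qquad p_{k+1}(t)=\mathbb E\Big[1_{E_t}\sum_{i\notin S}\frac fF(t-\theta_i)\Big].\tag{4}$$

Choose $D$ such that $r_+\le A/2$ and $r_-\le B/2$ on $[D/2,\infty)$. Put $\theta^+=\theta_{\lceil k/2\rceil}$ and $\theta^-=\theta_{n+1-\lceil(n-k)/2\rceil}$.

**Case 1: $\theta^+-\theta^-\le D$.** Let $\alpha_0=\min(\alpha,1-\alpha)$ and $G(y)=P(|\varepsilon|>y)$. Choose $K$ with $G(K)^{\alpha_0/4}\le\frac14$. Put $I=[\theta^--K,\theta^++K]$ and $f_{\min}=\inf_{|y|\le D+K}f(y)>0$.

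At least $n/2$ of the $\theta_i$ lie in $[\theta^-,\theta^+]$. For $t\in I$, (4) therefore gives $p_k(t)+p_{k+1}(t)\ge P(E_t)\,nf_{\min}/2$. Hence
$$\int_IP(E_t)\,dt\le\frac4{nf_{\min}}.$$

Each of the events $Y_{(k)}>\theta^++y$ and $Y_{(k+1)}<\theta^--y$ requires at least $\alpha_0n/2$ errors to exceed $y$ in absolute value. For $y\ge K$ and $\alpha_0n\ge4$, each has probability at most
$$2^nG(y)^{\alpha_0n/2}\le2^{-n}G(y).$$
So the integral of $P(E_t)$ outside $I$ is at most $2^{1-n}\mathbb E|\varepsilon|$. Since $N\le n$, we get $\mathbb E(NW)\le4/f_{\min}+\mathbb E|\varepsilon|$, and (3) gives the result.

**Case 2: $\theta^+-\theta^->D$.** Choose a constant $t$ with $\sum_iP(Y_i>t)=k$, and let $S_t=\{i:Y_i>t\}$. The sets $S$ and $S_t$ are nested, so
$$\mathbb E|S\triangle S_t|=\mathbb E\big||S_t|-k\big|\le\sqrt n.$$
The pairs that meet $S\triangle S_t$ contribute at most
$$2n^{1/4}|S\triangle S_t|+\sum_i(|\varepsilon_i|-n^{1/4})_+$$
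to the loss. This has expectation $o(n)$, uniformly in $\theta$. Every other pair has $Y_i\le t<Y_j$ and contributes at most $(\theta_i-t)_++(t-\theta_j)_+$. Therefore
$$R_n(\theta,\delta_c)\le\sum_{i\in T}r_+\big((\theta_i-t)_+\big)+\sum_{j\notin T}r_-\big((t-\theta_j)_+\big)+o(n).$$
Either $\theta^+-t>D/2$ or $t-\theta^->D/2$. So at least half the terms of the first sum are at most $A/2$, or at least half the terms of the second are at most $B/2$. The right side is at most $nU(c)-\frac14\alpha_0n\min(A,B)+o(n)$, which is below $nU(c)$ for large $n$.

**The log-concave constant.** If $f$ is log-concave, then $f/\bar F$ is non-decreasing and $f/F$ is non-increasing. Let $y^*$ be a mode of $f$. For $t\ge\theta_k+y^*$, keep only the terms in $S\setminus T$ in the formula for $p_k$. For $t<\theta_k+y^*$, keep only those in $T\setminus S$ in the formula for $p_{k+1}$. In both cases,
$$f(y^*)\,\mathbb E(N1_{E_t})\le\bar F(y^*)p_k(t)+F(y^*)p_{k+1}(t).$$
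Integrating gives $\mathbb E(NW)\le1/f(y^*)$ for every $n$ and $\theta$. Among densities bounded by $f(y^*)$, the uniform has the least variance, so $1/f(y^*)\le\sqrt{12\operatorname{Var}\varepsilon}$. ∎

## Appendix B: Least Favourable Prior

We solve a game for a single unit. It is a relative of the minimax regret problems of treatment choice, in which two-point least favourable priors are familiar (Tetenov, 2012).

**Proof of Proposition 2.2.** For measures $\mu,\nu$ on $(0,\infty)$ of mass at most one, define
$$Q_+(x,v)=\alpha\int a\,\phi_v(x-a)\,\mu(da),\qquad Q_-(x,v)=(1-\alpha)\int b\,\phi_v(x+b)\,\nu(db),$$
$$J(\mu,\nu)=\iint\min(Q_+,Q_-)\,dx\,H(dv).$$
For a penalty $c$, put $L(c;\mu,\nu)=\alpha\int r_+\,d\mu+(1-\alpha)\int r_-\,d\nu$. This is the integral of $Q_+$ over $\{x<c(v)\}$ plus the integral of $Q_-$ over $\{x>c(v)\}$. Hence
$$J(\mu,\nu)\le L(c;\mu,\nu)\le U(c).\tag{5}$$

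**A maximiser of $J$.** Vague convergence of $\mu$ and $\nu$ implies pointwise convergence of $Q_\pm$, because the integrands vanish at $0$ and $\infty$. Also
$$\min(Q_+,Q_-)\le\sup_{a>0}a\,\phi_v(|x|+a)\le\sqrt v\,\phi_v(x),$$
which is integrable. So $J$ is continuous on a vaguely compact set, and attains a positive maximum $J^*$. Scaling up either measure cannot decrease $J$, so we may take the maximiser $(\mu,\nu)$ to be a pair of probability measures.

The ratio $Q_+/Q_-$ is continuous, and increases strictly from $0$ to $\infty$ in $x$. It equals one at a unique point $c^*(v)$, which is continuous in $v$. Choose $0<a_0<a_1$ with $\mu[a_0,a_1]>0$. For $x\ge a_1$,
$$\frac{Q_+}{\phi_v(x)}\ge\alpha a_0\,\mu[a_0,a_1],\qquad \frac{Q_-}{\phi_v(x)}\le\sup_{b>0}be^{-bx/v}\le\frac vx.$$
With the symmetric bounds for negative $x$, this shows that $|c^*(v)|=O(1+v)$. Thus $c^*$ is a penalty, and $L(c^*;\mu,\nu)=J^*$.

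**The saddle point.** Write $[a]$ for the unit mass at $a$. Fix $a,b>0$. For $0<t<1$, let $c_t$ be the crossing point for the pair $(1-t)(\mu,\nu)+t([a],[b])$. Maximality and (5) give
$$J^*\ge(1-t)L(c_t;\mu,\nu)+tL(c_t;[a],[b])\ge(1-t)J^*+tL(c_t;[a],[b]).$$
So $L(c_t;[a],[b])\le J^*$. As $t\to0$, $c_t\to c^*$ pointwise, and bounded convergence gives $L(c^*;[a],[b])\le J^*$. Taking the supremum over $a$ and $b$ and using (5), we obtain $U(c^*)=J^*=\rho$.

Any other minimiser of $U$ must give equality in (5), so it equals $c^*$ $H$-almost everywhere. Equality also forces $\mu$ and $\nu$ to be concentrated on the maximisers of $r_+$ and $r_-$, so their supports are compact.

**The lower bound.** Let $\pi^*$ draw $\theta$ from $\mu$ with probability $\alpha$, and $-\theta$ from $\nu$ otherwise. Its posterior mean $m^*(x,v)$ has the sign of $Q_+-Q_-$, which is that of $x-c^*(v)$. Write
$$l_k=\sum_{i\notin S}(\theta_i)_++\sum_{i\in S}(-\theta_i)_+-\Big[\sum_i(\theta_i)_+-\sum_{i\le k}\theta_{(i)}\Big].$$
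Let $K\sim\mathrm{Bin}(n,\alpha)$ be the number of positive values. The bracket is a sum of $|K-k|$ bounded terms, so its expectation is at most $C'\sqrt n$.

Given the data, the expected cost of unit $i$ in the first two sums is $\mathbb E((\theta_i)_+\mid X_i,V_i)$ if it is omitted, and $\mathbb E((-\theta_i)_+\mid X_i,V_i)$ if it is selected. These differ by $m^*(X_i,V_i)$, and their minimum has expectation $J^*=\rho$. With $S^*=\{i:X_i>c^*(V_i)\}$, we conclude that
$$R_n(\pi^*,\delta)\ge n\rho-C'\sqrt n+\mathbb E\sum_{i\in S\triangle S^*}|m^*(X_i,V_i)|.\tag{6}$$
The last term is non-negative. ∎

## Appendix C: Exponential Estimating Prior

Lemma 2.3 says that
$$\psi_\lambda(y)=y-\bar F_\lambda(y)/f_\lambda(y)$$
is non-decreasing on $(0,\infty)$. This is the regularity condition of Myerson (1981) in auction theory. Our proof adapts the sign-change method of Karlin (1968) and Yu (2011). Yu compares $h$ with exponential functions to prove that $f_\lambda$ is log-concave whenever $h$ is (his Theorem 1(iii)). We compare $h$ with power functions, which allows heavy tails.

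Throughout, we use the factorisation
$$f_{\pm\lambda}(y)=e^{\pm\lambda y}g(y),\qquad g(y)=\int_0^\infty\phi_v(y)e^{-\lambda^2v/2}h(v)\,dv.$$
The function $g$ is even, and is decreasing on $(0,\infty)$.

### C.1 Proof of Lemma 2.3

Fix $y_0>0$. Both sides of the inequality are continuous in $\lambda$, so we may assume that $\ell=|\lambda|>0$. Put $\gamma=-g'(y_0)/g(y_0)$, so that $-f_\lambda'(y_0)/f_\lambda(y_0)=\gamma-\lambda$.

Suppose first that $\gamma\le\ell$. If $\lambda>0$, then $f_\lambda'(y_0)\ge0$ and the inequality is trivial. If $\lambda<0$, then $\gamma-\lambda\le2\ell$, while $\bar F_\lambda(y_0)/f_\lambda(y_0)\le1/\ell$ because $g$ is decreasing. The inequality follows. From now on, assume $\gamma>\ell$.

**A comparison function.** For $w(v)=(\tau+v)^{-\beta}$, let $g_w$ be defined like $g$, with $w$ in place of $h$. We use the identities
$$w(v)=\frac1{\Gamma(\beta)}\int_0^\infty r^{\beta-1}e^{-r(\tau+v)}\,dr,\qquad\int_0^\infty\phi_v(y)e^{-s^2v/2}\,dv=\frac{e^{-sy}}s\quad(s,y>0).$$
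Substituting $r=(s^2-\ell^2)/2$ gives
$$g_w(y)\propto\int_\ell^\infty e^{-sy}(s^2-\ell^2)^{\beta-1}e^{-\tau s^2/2}\,ds.\tag{7}$$
Thus $-g_w'(y_0)/g_w(y_0)$ is the mean of $s$ under the normalised integrand. It varies continuously along the connected family $\{\beta=2,\tau\ge0\}\cup\{\tau=0,\beta\ge2\}$. It tends to $\ell$ as $\tau\to\infty$, and to infinity as $\beta\to\infty$. We choose $w$ in this family so that it equals $\gamma$. With $\kappa=g(y_0)/g_w(y_0)$, the functions $g$ and $\kappa g_w$ then have the same value and derivative at $y_0$.

**The comparison.** We claim that $g(y)\le\kappa g_w(y)$ for $y\ge y_0$. Let
$$\chi(dv)=\big(h(v)-\kappa w(v)\big)\phi_v(y_0)e^{-\ell^2v/2}\,dv.$$
The two matching conditions say that $\int d\chi=\int v^{-1}d\chi=0$. Also
$$g(y)-\kappa g_w(y)=\int\Psi(1/v)\,\chi(dv),\qquad\Psi(t)=e^{-(y^2-y_0^2)t/2}.$$

By regularity, $h/w$ is unimodal, so $I=\{1/v:h(v)>\kappa w(v)\}$ is an interval. If it has empty interior, the claim is immediate. Otherwise, since $\Psi$ is convex and non-increasing, there is an affine function $\Lambda$ with $\Psi\le\Lambda$ on $I$ and $\Psi\ge\Lambda$ off $I$. We take the chord over $I$ if $I$ is bounded, and the constant $\Psi(\inf I)$ if it is not. Then
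$$\int\Psi(1/v)\,\chi(dv)=\int(\Psi-\Lambda)(1/v)\,\chi(dv)\le0,$$
which proves the claim.

**A moment inequality.** Multiply (7) by $\kappa e^{\lambda y}$ and substitute $u=s-\lambda$. The claim and the matching conditions give
$$\bar F_\lambda(y_0)\le\int\Omega(u)\,du,\qquad f_\lambda(y_0)=\int u\,\Omega(u)\,du,\qquad-f_\lambda'(y_0)=\int u^2\,\Omega(u)\,du,$$
where
$$\Omega(u)\propto u^{\beta-2}(u+2\lambda)^{\beta-1}e^{-\tau(u+\lambda)^2/2-uy_0}\qquad\text{on }u>\max(0,-2\lambda).$$
Since $\beta\ge2$, the function $\Omega$ is log-concave. A positive random variable $\Xi$ with a log-concave density has a log-concave survival function, so
$$P(\Xi>s+t)\le P(\Xi>s)P(\Xi>t)\qquad(s,t>0).$$
Integrating over $s$ and $t$ gives $\mathbb E\Xi^2\le2(\mathbb E\Xi)^2$. Applying this to the density proportional to $\Omega$ proves the lemma. ∎

### C.2 Proof of Theorem 2.4

**Existence of a solution.** The function $J$ of Appendix B is continuous and vanishes when either measure is zero. Also $[a]\to0$ vaguely as $a\to0$ or $a\to\infty$. So $J([a],[b])$ attains its maximum at some $a,b>0$.

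For two point masses, the crossing point is $c(v)=q+\lambda v$, where $q=(a-b)/2$ and $\lambda$ is as in (1). Thus
$$J([a],[b])=\mathbb E\left[\alpha a\,\Phi\Big(\frac{c(V)-a}{\sqrt V}\Big)+(1-\alpha)b\,\Phi\Big(\frac{-c(V)-b}{\sqrt V}\Big)\right],$$
where $\Phi$ is the standard normal distribution function. The bracket has zero derivative with respect to $c(V)$ at the crossing point. Its derivative in $a$ is therefore
$$\alpha\left[\Phi\Big(\frac{\lambda V-d}{\sqrt V}\Big)-a\,\phi_V(d-\lambda V)\right].$$
This is bounded, locally uniformly in $(a,b)$, because $\phi_v(d-\lambda v)\le e^{\lambda d}/d$. So we may differentiate under the expectation, and at the maximum $\bar F_\lambda(d)=af_\lambda(d)$. The derivative in $b$ gives the other equation in (1).

**Part (i).** Take any solution of (1). Then
$$a-b=\frac2{g(d)}\int_0^\infty\sinh(\lambda u)\,g(d+u)\,du,$$
so $q$ has the sign of $\lambda$. Since $\log\frac{1-\alpha}\alpha=\lambda(a+b)+\log\frac ab$, this is also the sign of $\frac12-\alpha$. The problem is symmetric under $(\alpha,a,b,\lambda)\mapsto(1-\alpha,b,a,-\lambda)$, so assume that $\lambda,q\ge0$.

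For the penalty $c(v)=q+\lambda v$, we have
$$r_+(y+q)=(y+q)\bar F_\lambda(y)\quad(y>-q),\qquad r_-(y-q)=(y-q)\bar F_{-\lambda}(y)\quad(y>q).$$
By (1), $\psi_\lambda(d)=-q$ and $\psi_{-\lambda}(d)=q$. The derivatives of these two functions in $y$ are therefore
$$f_{\lambda}(y)\big(\psi_{\lambda}(d)-\psi_{\lambda}(y)\big)\qquad\text{and}\qquad f_{-\lambda}(y)\big(\psi_{-\lambda}(d)-\psi_{-\lambda}(y)\big).$$
By Lemma 2.3, both $\psi_\lambda$ and $\psi_{-\lambda}$ are non-decreasing on $(0,\infty)$. The function $\psi_\lambda$ is continuous at zero, and is also increasing on $(-\infty,0)$, where $f_\lambda'>0$. So $y=d$ is a global maximum in both cases. That is, $a$ maximises $r_+$ and $b$ maximises $r_-$.

It follows that $U(c)=L(c;[a],[b])=J([a],[b])$. By (5), $c$ minimises $U$ and $([a],[b])$ maximises $J$. This identifies $c^*$ and $\pi^*$, and the uniqueness of $c^*$ gives that of $\lambda$. Finally, the definition of $\lambda$ gives $\alpha af_\lambda(d)=(1-\alpha)bf_{-\lambda}(d)$. Hence $\alpha\bar F_\lambda(d)=(1-\alpha)\bar F_{-\lambda}(d)$, and $\rho=\alpha(a+b)\bar F_\lambda(d)$.

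**Part (ii).** The constant $q$ does not affect the ranking, so Proposition 2.1 applies. If $h$ is log-concave, then $\varepsilon=\sqrt VZ-\lambda V-q$ has a log-concave density by Yu's theorem. Its variance is $\mathbb EV+\lambda^2\operatorname{Var}V$.

**Part (iii).** Choose a $k$-element set $T$ uniformly at random. Put $\theta_i=a$ on $T$ and $\theta_i=-b$ elsewhere. The posterior probability of $T$ is proportional to $\prod_{i\in T}\Lambda_i$, where $\Lambda_i=\phi_{V_i}(X_i-a)/\phi_{V_i}(X_i+b)$. Posterior inclusion probabilities are ordered like the $\Lambda_i$, so the Bayes procedure selects the $k$ largest of them. It suffices to bound the expected loss of this procedure, which is the same for every $T$.

Fix $T$, a unit $i\in T$ and a unit $j\notin T$. Let $t_1\ge t_2$ be the $(k-1)$th and $k$th largest of the other $n-2$ ratios. Take $t_1=\infty$ if $k=1$, and $t_2=0$ if $k=n-1$. Unit $i$ is omitted if $\Lambda_i<t_2$, and unit $j$ is selected if $\Lambda_j>t_1$. So the expected loss is at least
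$$ka\,P(\Lambda_i<t_1)+(n-k)b\,P(\Lambda_j>t_1)-ka\,P(t_2\le\Lambda_i<t_1).$$
Given $t_1$, the first two terms are $n$ times the sum of the integrals of $Q_+$ and $Q_-$ over complementary regions. They therefore total at least $nJ([a],[b])=n\rho$.

On the event in the last term, unit $i$ has rank $k$ or $k+1$. By symmetry among the members of $T$, this has probability at most $2/k$. The expected loss is thus at least $n\rho-2a$. Exchanging the roles of $i$ and $j$ gives the bound $n\rho-2b$, and we average the two. ∎

### C.3 Examples of Regular Distributions

If $h$ is log-concave, then so is $(\tau+v)^\beta h(v)$, so $H$ is regular.

Now suppose $h$ is positive on an interval and zero elsewhere. If $h^{-1/2}$ is convex there, then each set $\{\tau+v>\kappa h(v)^{-1/2}\}$ with $\kappa>0$ is an interval, which gives the first condition. If $\log h(e^s)$ is concave in $s$, the second condition holds. This concavity is clear for the Pareto, inverse gamma and lognormal densities.

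For Pareto and inverse gamma densities with finite mean, $h^{-1/2}\propto(ve^{\kappa/v})^p$ with $\kappa\ge0$ and $p>1$, which is convex. For the lognormal, write $h(v)^{-1/2}=e^{\varphi(\log v)}$, where $\varphi''=1/(2\omega^2)$. The second derivative in $v$ has the sign of
$$\varphi''+\varphi'^2-\varphi'\ge\frac1{2\omega^2}-\frac14,$$
which is non-negative when $\omega^2\le2$.

## Appendix D: Shapes of Ranking Thresholds

**Proof of Theorem 3.1.** (i) If $u$ is not of the stated form, there are a real number $t$ and points $v,v'$ in the support of $H$ with
$$u(t+c^*(v),v)>u(t+c^*(v'),v').$$
Adding a constant to all true values leaves the loss unchanged. So using $u$ under the translate of $\pi^*$ by $t$ is equivalent to using $u(t+\cdot,\cdot)$ under $\pi^*$, and we may assume that $t=0$.

By continuity, we can choose a small closed disc $O$ centred just to the left of $(c^*(v),v)$, and another, $O'$, centred just to the right of $(c^*(v'),v')$, such that for some $\eta>0$,
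$$\min_Ou>\max_{O'}u,\qquad m^*\le-\eta\text{ on }O,\qquad m^*\ge\eta\text{ on }O'.$$
Both discs have positive probability. The procedure either selects every unit in $O$ or omits every unit in $O'$. The last sum in (6) is therefore at least $\eta$ times the smaller of the numbers of units in the two discs. The law of large numbers gives (2).

(ii) Let $p(x,v)=\int\phi_v(x-\theta)\,\hat\pi(d\theta)$, and let $m(x,v)$ be the posterior mean. Both are smooth. The derivative $m_x$ is the posterior variance divided by $v$, so it is positive. Both $p$ and $mp$ solve the heat equation $\partial_v=\frac12\partial_x^2$, and $p_x/p=(m-x)/v$. Hence
$$m_v=\tfrac12m_{xx}+\frac{m-x}v\,m_x.\tag{8}$$

Suppose (2) fails for every translate. By (i), $m(x,v)=\Theta(x-c^*(v))$ on $\mathbb R\times\operatorname{supp}H$ for some function $\Theta$. Fixing $v$ shows that $\Theta$ is smooth with $\Theta'>0$. It follows that $c^*$ is smooth on an open interval $I$ in the support. Substituting into (8), with $y=x-c^*(v)$, gives
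$$\frac{\Theta''(y)}{2\Theta'(y)}+\frac{\Theta(y)-y}v=\frac{c^*(v)}v-(c^*)'(v)\qquad(y\in\mathbb R,\ v\in I).$$
Subtracting this equation at two values of $v$ shows that $\Theta(y)-y$ is a constant $q$. The equation becomes $v(c^*)'=c^*-q$, so $c^*(v)=q+\lambda v$ on $I$ for some $\lambda$.

For $v\in I$ we now have $m=x-\lambda v$, so $p(x,v)\propto e^{-\lambda x}$. Uniqueness of two-sided Laplace transforms, applied to $e^{-\theta^2/2v}\hat\pi(d\theta)$, gives $\hat\pi\propto e^{-\lambda\theta}d\theta$. Then $m=x-\lambda v$ for all $v$, so $c^*(v)=q+\lambda v$ on the whole support. ∎

## Appendix E: Short Lists

**Proof of Proposition 4.1.** (i) For $c(v)=z\sqrt v$ we have $\varepsilon=\sigma(Z-z)$. Markov's inequality gives
$$r_-(b)\le\mathbb E\sigma\,\mathbb E(Z-z)_+\le\alpha\,\mathbb E\sigma.$$
Conditioning on $Z$ gives $r_+(a)\le M\,\mathbb E(z-Z)_+$. Hence $\rho\le U(c)\le\alpha z(M+o(1))$.

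Now use the penalty $c^*$, and put $G_\alpha=c^*(V)/z$. Fix $0<\eta<K$. Since $(1-\alpha)r_-(\eta z)\le\rho$, we have $P(\varepsilon>\eta z)=O(\alpha)$. On the other hand,
$$P(\varepsilon>\eta z)\ge P(G_\alpha\le\sigma-2\eta,\ \sigma\le K)\;P\big(Z>z(1-\eta/K)\big),$$
and the last factor divided by $\alpha$ tends to infinity. As $\eta$ and $K$ are arbitrary,
$$(\sigma-G_\alpha)_+\to0\quad\text{in probability}.\tag{9}$$
Also, for every $s>0$,
$$s\,P(G_\alpha-\sigma Z/z>s)=\frac{r_+(sz)}z\le\frac\rho{\alpha z}\le M+o(1).\tag{10}$$
Together, (9) and (10) give $\liminf\rho/(\alpha z)\ge sP(\sigma>s)$ for every $s$. This proves (i).

(ii) Along the given sequence, write $G_\alpha=p_\alpha+q_\alpha\sigma^2$, so that $q_\alpha=\lambda/z$. By (9) and (10), the variables $G_\alpha$ are tight. Their coefficients are therefore bounded. Otherwise, dividing by $|p_\alpha|+|q_\alpha|$ and passing to a limit would give a non-zero affine function of $V$ that vanishes almost surely.

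Let $G(\sigma)=p+q\sigma^2$ be any subsequential limit. By (9), $G(\sigma)\ge\sigma$ on the support of $\sigma$. By (10), $sP(G(\sigma)>s)\le M$ for every $s$.

If $G(s^*)>s^*$, the event $\{G(\sigma)>s^*\}$ would contain both $\{\sigma>s^*\}$ and an interval of positive probability to the left of $s^*$. This would give $s^*P(G(\sigma)>s^*)>M$. So $G(\sigma)-\sigma$ has an interior minimum of zero at $s^*$, which forces $q=1/(2s^*)$ and $p=s^*/2$. The limit is thus unique, and $\lambda\sim z/(2s^*)$.

Finally, $G(\sigma)>s^*/2$ almost surely. Taking $s=s^*/2$ gives $s^*/2\le M=s^*P(\sigma>s^*)$. ∎
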